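# Neighbourhood models as random sets: optimal common-seed simulation under data processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running a sampler with one seed for all the probabilities in a neighbourhood produces a random set, whose belief function bounds the lower probability of the neighbourhood from below. We determine how good this bound can be when the same sampler must serve every centre. Consider any non-trivial neighbourhood model that satisfies data processing, with a fixed radius. In the worst case over centres and events of given probability, and as the number of outcomes grows, the best bound is the lower probability of the smallest constant odds ratio model that contains the given one. The exponential race attains it. Consequently, among such models with closed convex neighbourhoods, only the constant odds ratio and vacuous models can be simulated without loss on all finite spaces. For the pari mutuel, linear vacuous, total variation, Kullback-Leibler and squared Hellinger models of radius $\delta$ on $n$ outcomes, the best worst-case bound is $O(\log^2(n\delta)/(n\delta))$. For the linear vacuous model with fixed $\delta$, this rate is sharp up to the logarithmic factor.

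**Keywords:** Neighbourhood models, random sets, belief functions, constant odds ratio, common random numbers.

## 1. Introduction

A robustness analysis replaces a probability measure by a set of measures close to it. There are two usual ways of working with such a set:

- We may treat it as a *neighbourhood* and optimise over its elements. This gives a lower probability.
- We may fix a mechanism that turns a probability measure and a random seed into an outcome, and collect the outcomes that one seed produces as the measure ranges over the set. This gives a *random set*, and hence a belief function. The construction goes back to Dempster [5] and underlies Monte Carlo methods for imprecise probabilities [6].

The second answer is always at least as cautious as the first. Montes, Miranda and Destercke [10] compare neighbourhood models in order to guide the choice between them, and one of their criteria is whether the lower probability is a belief function. By this criterion the linear vacuous model is the best of their three. The constant odds ratio model is a puzzling case: it is a belief function on events, but it is not even 2-monotone on gambles.

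That criterion considers one centre at a time, whereas a sampling mechanism is normally fixed before the centre is known. We ask which lower probabilities a single mechanism can reproduce, and how much is lost for the others. For non-trivial models that satisfy data processing, we prove the following.

(a) In the worst case over centres and events, and as the number of outcomes grows, the best attainable belief is the lower probability of the smallest constant odds ratio model containing the given one (Theorem 3).

(b) In the same worst-case limit, the optimal number of outcomes per seed has the generating function of a geometric distribution (Theorem 4).

(c) If the neighbourhoods are closed and convex, simulation without loss on all finite spaces is possible only for the constant odds ratio and vacuous models (Theorem 5).

(d) For the pari mutuel, linear vacuous and usual divergence models of radius $\delta$ on $n$ outcomes, simulation loses almost nothing when $n\delta$ is small, and is almost vacuous in the worst case when $n\delta$ is large (Theorem 8).

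Thus the ranking of the linear vacuous and constant odds ratio models is reversed.

The optimal mechanism is well known. It is Dempster's simplex sampler [5, 7], also called the exponential race or the Gumbel-max trick. Its optimality has been studied for measures that are fixed before the seed is drawn. Bavarian et al. [2] found the best worst-case agreement probability for two measures within a given total variation distance, and Moulton and Jiang [12] proved that the race is Pareto optimal for pairs. Angel and Spinka [1] also treat $k$-tuples; see [4] for further comparisons. In a robustness analysis the unfavourable measure may depend on the seed, which these results do not cover.

The closest argument we know is that of Mirzakhani and Vondrák [9], who bound the number of monochromatic cells of a Sperner labelling by translating the cells of each colour. In our terms this concerns one-point random sets for linear vacuous neighbourhoods. We use their idea in Example 1 and in the last step of Lemma 10. The main new ingredient is the rest of that lemma, which handles random sets with several points. Wasserman [14] characterised density ratio classes, which include the constant odds ratio model, by a different property: invariance under updating and marginalisation.

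Section 2 fixes the notation and Section 3 formulates the problem. Section 4 contains the main theorems. They are applied to the constant odds ratio model in Section 5 and to the other classical models in Section 6. Section 7 concludes. All proofs are in the Appendix.

## 2. Preliminary concepts

### 2.1. Neighbourhood models

Let $\mathbb P^*(\mathcal X)$ be the set of strictly positive probability measures on a finite set $\mathcal X$. We write $P(x)$ for $P(\{x\})$, and $P(f)$ for the expectation of a gamble $f:\mathcal X\to\mathbb R$.

A *neighbourhood model* $B$ assigns to every finite $\mathcal X$ and every $P\in\mathbb P^*(\mathcal X)$ a set $B(P)\subseteq\mathbb P^*(\mathcal X)$ that contains $P$. Typically $B(P)=\{Q\mid d(Q,P)\le\delta\}$ for a distorting function $d$ and a fixed radius $\delta$. The associated lower probability is
$$\underline P(A)=\inf\{Q(A)\mid Q\in B(P)\}.$$
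The model is *non-trivial* if some $B(P)$ has more than one element, and *vacuous* if $B(P)=\mathbb P^*(\mathcal X)$ always. Our structural assumption is *data processing*:

**(DP)** If $Q\in B(P)$ and $K$ is a Markov kernel between finite spaces such that $PK$ is strictly positive, then $QK\in B(PK)$.

It says that merging outcomes or adding noise creates no new distortion. It holds for the balls of every $f$-divergence. These include total variation, the Kullback-Leibler divergence $KL$ in either order, and the squared Hellinger distance $H^2(Q,P)=\sum_x(\sqrt{Q(x)}-\sqrt{P(x)})^2$.

Put $Z=Q/P$. The three models of [10] are:

- the *pari mutuel* model (PMM), given by $\max Z\le 1+\delta$;
- the *linear vacuous* model (LV), given by $\min Z\ge1-\delta$;
- the *constant odds ratio* model (COR), given by $d_{COR}(Q,P):=1-\min Z/\max Z\le\delta$.

They satisfy (DP), because each value of $QK/PK$ is an average of values of $Z$.

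For $\kappa\in[0,1]$, define
$$h_\kappa(t)=\frac{\kappa t}{1-t+\kappa t}\quad(0\le t<1),\qquad h_\kappa(1)=1.$$
For $0<\kappa<1$, the COR neighbourhood of $P$ with radius $1-\kappa$ has lower probability $h_\kappa(P(A))$. It is the convex hull of the measures
$$h_\kappa(P(A))\,P(\cdot\mid A)+\big(1-h_\kappa(P(A))\big)\,P(\cdot\mid A^c),\qquad\emptyset\ne A\ne\mathcal X;\tag{1}$$
see [13] and [10, Prop. 12].

### 2.2. Random sets and samplers

A random non-empty set $\Gamma\subseteq\mathcal X$ determines the belief function $A\mapsto\Pr(\Gamma\subseteq A)$ and the lower expectation $f\mapsto\mathbb E\min_\Gamma f$.

A *sampler* on $\mathcal X$ is a family $(X_Q)_{Q\in\mathbb P^*(\mathcal X)}$ of random variables on one probability space such that $X_Q$ has distribution $Q$. We call a point of that space a *seed*.

The *image* of $B(P)$ under a sampler is the smallest random set $\Gamma_P$, up to null events, such that $X_Q\in\Gamma_P$ almost surely for each $Q\in B(P)$. It equals $\{X_Q\mid Q\in D\}$ for any countable $D\subseteq B(P)$ that maximises the expected size of this set. Clearly $\Pr(\Gamma_P\subseteq A)\le\underline P(A)$.

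The *exponential race* is the sampler
$$X_Q=\arg\min_x\ \xi_x/Q(x),$$
where the $\xi_x$ are independent standard exponential variables.

## 3. Simulation of neighbourhood models: general setting

Our main theorem uses only one property of images: neighbourhoods that share a probability measure give random sets that share an outcome.

**Definition 1.** A *simulation* of $B$ on $\mathcal X$ is a family $(\Gamma_P)_{P\in\mathbb P^*(\mathcal X)}$ of random non-empty subsets of $\mathcal X$, on one probability space, such that for all $P_1,\dots,P_r$,
$$\bigcap_{i=1}^rB(P_i)\ne\emptyset\ \Longrightarrow\ \bigcap_{i=1}^r\Gamma_{P_i}\ne\emptyset\ \text{ almost surely}.$$
We write $Bel_P(A)=\Pr(\Gamma_P\subseteq A)$.

The images under any sampler form a simulation. The condition is restrictive even when every $\underline P$ is a belief function.

**Example 1.** Consider the LV model with $0<\delta<1/2$ on $\{1,\dots,n\}$, where $n\ge3$. Let $u$ be the uniform measure of total mass $1-2\delta$, and let $e_i$ be the point mass at $i$. Define $P_i$ by $(1-\delta)P_i=u+\delta e_i$.

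The measure $u+\delta e_i+\delta e_j$ belongs to $B(P_i)\cap B(P_j)$. In any simulation the events $\{\Gamma_{P_i}=\{i\}\}$ are therefore almost surely disjoint, and
$$\sum_iBel_{P_i}(\{i\})\le1<1+(n-2)\delta=\sum_i\underline{P_i}(\{i\}).\qquad\blacklozenge$$

We measure a simulation by the belief it guarantees to events of a given probability.

**Definition 2.** For $p\in(0,1)$, let
$$V_n(p)=\sup_\Gamma\ \inf\{Bel_P(A)\mid P\in\mathbb P^*(\mathcal X),\ A\subseteq\mathcal X,\ P(A)\ge p\},$$
where the supremum is over all simulations of $B$ on a set $\mathcal X$ with $n$ elements.

The limit of $V_n$ will depend on the model through a single number.

**Definition 3.** Let $\delta^*$ be the supremum of $d_{COR}(Q,P)$ over all finite spaces, all $P$ and all $Q\in B(P)$, and put $\kappa=1-\delta^*$. The *COR hull* of $B$ is the COR model of radius $\delta^*$. It is the vacuous model if $\kappa=0$.

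The hull is the smallest COR model that contains $B$. It also describes the worst that can happen under conditioning.

**Proposition 1.** *Let $B$ be non-trivial and satisfy (DP), and let $p\in(0,1)$. The infimum of $Q(A\mid C)$, over all finite spaces, all $Q\in B(P)$ and all events with $P(A\mid C)=p$, is $h_\kappa(p)$.*

The exponential race never does worse than the hull.

**Proposition 2.** *For any model $B$, the image of $B(P)$ under the exponential race is contained in*
$$\Gamma^\kappa_P=\Big\{x\ \Big|\ \kappa\,\frac{\xi_x}{P(x)}\le\min_{x'}\frac{\xi_{x'}}{P(x')}\Big\},$$
*and $\Pr(\Gamma_P^\kappa\subseteq A)=h_\kappa(P(A))$ for every event $A$. If $\kappa>0$, then $\Gamma_P^\kappa$ is distributed as the set of values of $N$ independent draws from $P$, where $N$ is independent of the draws and $\Pr(N=j)=\kappa(1-\kappa)^{j-1}$ for $j\ge1$.*

This elementary computation gives a probabilistic reading of the complete monotonicity established in [10, Prop. 17(a)].

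## 4. Optimal simulation

### 4.1. Precision

The hull can be much larger than the model, so one might expect a mechanism designed for $B$ to improve on Proposition 2. On large spaces, and in the worst case, none does.

**Theorem 3.** *Let $B$ be a non-trivial neighbourhood model satisfying (DP).*

*(a) For every $p\in(0,1)$,*
$$\lim_{n\to\infty}V_n(p)=h_\kappa(p)=\frac{(1-\delta^*)p}{1-\delta^*p}.$$

*(b) Fix $v_0<\dots<v_s$ and $1>p_1>\dots>p_s>0$. Let*
$$W_n=\sup_\Gamma\ \inf_{P,f}\ \mathbb E\min_{\Gamma_P}f,$$
*where $\Gamma$ ranges over the simulations on $n$ points, and $(P,f)$ over the pairs with $f\ge v_0$ and $P(f\ge v_l)\ge p_l$ for $l=1,\dots,s$. Then*
$$\lim_{n\to\infty}W_n=v_0+\sum_{l=1}^s(v_l-v_{l-1})\,h_\kappa(p_l).$$

*In both cases, the exponential race guarantees at least the limit value on every finite space.*

The theorem needs no convexity or continuity, and the radius need not be small. The limit in (b) is a Choquet integral with respect to the lower probability of the hull. By Proposition 1, the loss caused by simulation equals the largest loss caused by conditioning. This links two criteria that are treated separately in [10].

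**Remark 1.** Both worst cases in Definition 2 are needed. For one prescribed centre, the LV lower probability is a belief function, so nothing has to be lost. For one prescribed event, we may list its elements first and sample by inverting the distribution function; this reproduces its lower probability at every centre.

The unfavourable centres in the proof have a simple form. Their probabilities take values on a geometric scale, and each level of the scale carries about the same total mass, as in Zipf's law. $\blacklozenge$

### 4.2. Size of the random sets

The size of the image is the number of scenarios that must be examined for one seed. It equals one when the simulated outcome is the same throughout the neighbourhood.

**Theorem 4.** *Let $B$ be a non-trivial neighbourhood model satisfying (DP). Let $X$ range over the samplers on $n$ points, and let $\Gamma_P$ be the image of $B(P)$ under $X$. As $n\to\infty$:*

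*(a) $\sup_X\inf_P\mathbb E\,t^{|\Gamma_P|}\to h_\kappa(t)$ for every $t\in(0,1)$;*

*(b) $\sup_X\inf_P\Pr(|\Gamma_P|=1)\to\kappa$;*

*(c) $\inf_X\sup_P\mathbb E|\Gamma_P|\to1/\kappa$, where $1/0=\infty$.*

*On every finite space, the exponential race does at least as well as each of these limits.*

For $\kappa>0$, the function $h_\kappa$ is the generating function of the variable $N$ in Proposition 2. Part (b) gives an operational meaning to the distance $d_{COR}$, in the normalisation of [10]. Its supremum over a model is, in this limit, the unavoidable probability that some distortion changes the outcome.

## 5. Constant odds ratio

### 5.1. Constant odds ratio on gambles

We can now identify the models for which simulation loses nothing.

**Theorem 5.** *Let $B$ be a non-trivial neighbourhood model satisfying (DP), and assume that every $B(P)$ is convex and closed in $\mathbb P^*(\mathcal X)$. The following are equivalent.*

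*(a) On every finite space there is a sampler whose images satisfy $Bel_P=\underline P$ on all events, for all $P$.*

*(b) There are numbers $\epsilon_n\to0$ and, for each $n$, a simulation on $n$ points such that $Bel_P(A)\ge\underline P(A)-\epsilon_n$ for all $P$ and $A$.*

*(c) $B$ is a constant odds ratio model or the vacuous model.*

Assumption (DP) cannot be dropped. The Kolmogorov neighbourhoods of [11] are p-boxes, and inversion of the distribution function reproduces the lower probability of a p-box [8].

### 5.2. Constant odds ratio on events and distorted probabilities

A second way of building a model is to transform the values of $P$. Let $g:[0,1]\to[0,1]$ be convex and different from the identity, with $g(0)=0$ and $g(1)=1$. Put
$$B_g(P)=\{Q\in\mathbb P^*(\mathcal X)\mid Q(A)\ge g(P(A))\ \ \forall A\subseteq\mathcal X\}.$$
Write $g'(0)=\lim_{s\downarrow0}g(s)/s\in[0,1)$ and $g'(1)=\lim_{s\downarrow0}(1-g(1-s))/s\in(1,\infty]$.

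**Proposition 6.** *The model $B_g$ satisfies (DP), its lower probability is $g(P(A))$, and $\kappa=g'(0)/g'(1)$.*

**Corollary 7.** *Unless it is vacuous, $B_g$ satisfies none of the conditions of Theorem 5.*

**Example 2.** The COR model on events [10, Sec. 6.1.2] is $B_g$ with $g=h_{1-\delta}$. Here $g'(0)=1-\delta$ and $g'(1)=1/(1-\delta)$, so $\kappa=(1-\delta)^2$.

The two versions of the COR model have the same lower probability. The version on gambles can be simulated with no loss on events. For the version on events, the best limiting guarantee corresponds to the radius $2\delta-\delta^2$. $\blacklozenge$

## 6. Pari mutuel, linear vacuous and divergence models

Proposition 6 gives $\kappa=0$ for the PMM, LV and total variation models. The Kullback-Leibler and Hellinger models contain a PMM or LV model of positive radius, so they also have $\kappa=0$. Hence $V_n(p)\to0$ for all of them. The next result shows that the transition takes place when $n$ is of order $1/\delta$.

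**Theorem 8.** *Let $\delta,p\in(0,1)$. Consider the PMM, LV, total variation, Kullback-Leibler (in either order) or squared Hellinger model of radius $\delta$.*

*(a) There is a constant $C_p$, depending only on $p$, such that*
$$V_n(p)\le C_p\,\frac{\log^2(n\delta)}{n\delta}\qquad\text{whenever } n\delta\ge2.$$

*(b) If $2n\delta\le p$, then*
$$V_n(p)\ge\left(\frac{\sqrt p-\sqrt{2n\delta}}{1+\sqrt{2n\delta}}\right)^2.$$

*(c) For the LV model, $V_n(p)\ge(1-\delta)p/(1+n\delta)$ for every $n$.*

*The lower bounds are guaranteed by the exponential race.*

## 7. Conclusions

Under data processing, the worst-case cost of simulating a neighbourhood model on large spaces is determined by its constant odds ratio hull, and the same sampler is optimal in the limit for every model. This gives a concrete criterion for choosing a model. Among non-trivial, non-vacuous models with closed convex neighbourhoods that satisfy data processing, the constant odds ratio model is the only one whose lower probabilities a fixed sampler can reproduce on every finite space.

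Theorems 3 and 4 are limit statements, and their proofs use large spaces. We have not determined $V_n(p)$ for fixed $n$, nor the models that can be simulated without loss on one fixed space. We also do not know whether the logarithmic factor in Theorem 8 is needed, or whether Theorem 3 remains true when Definition 1 is imposed only on pairs of centres.

## Appendix A. Proofs

We write $[n]=\{1,\dots,n\}$. The first lemma says that the extreme likelihood ratios of a model can be used freely on any set of small probability. Its first step is a special case of Blackwell's comparison of dichotomies [3].

**Lemma 9.** *Let $B$ be non-trivial and satisfy (DP), and let $\lambda>1$ with $\lambda\kappa<1$. There are $0<a<1<b$ with $b/a=\lambda$, and $\tau\in(0,1)$, with the following property. On any finite space, if $P(S)\le\tau$ and $r:\mathcal X\to[a,b]$ equals $1$ outside $S$, then $rP/P(r)\in B(P)$.*

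*Proof.* By the definition of $\kappa$, there is a pair $Q_0\in B(P_0)$ such that $Q_0/P_0$ takes values $a_0<1<b_0$ with $b_0/a_0>\lambda$. Let $x_-$ and $x_+$ be points where these values are taken, and put
$$\tau_0=\min\{(1-a_0)P_0(x_-),\ (b_0-1)P_0(x_+)\}.$$

We claim that $Q\in B(P)$ whenever $a_0\le Q/P\le b_0$ and $v:=\sum_x(Q(x)-P(x))^+\le\tau_0$. Define
$$\nu_+=\frac{(Q-P)^+}{b_0-1},\qquad\nu_-=\frac{(P-Q)^+}{1-a_0},\qquad\rho=P-\nu_+-\nu_-.$$
The measures $\nu_\pm$ have disjoint supports and are bounded by $P$, so $\rho\ge0$. Their total masses satisfy $|\nu_\pm|\le P_0(x_\pm)$. Let $\bar\rho=\rho/|\rho|$, or any probability measure if $\rho=0$. Define a kernel by
$$K(x_\pm,\cdot)=\frac{\nu_\pm}{P_0(x_\pm)}+\Big(1-\frac{|\nu_\pm|}{P_0(x_\pm)}\Big)\bar\rho,\qquad K(x,\cdot)=\bar\rho\ \text{ for } x\ne x_\pm.$$
Then $P_0K=P$. Since $(b_0-1)|\nu_+|=v=(1-a_0)|\nu_-|$, we also have $Q_0K=b_0\nu_++a_0\nu_-+\rho=Q$. The claim follows from (DP).

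Now choose $a$ with $\max\{a_0,1/\lambda\}<a<\min\{1,b_0/\lambda\}$, and put $b=\lambda a$. For $r$ as in the statement, $P(|r-1|)\le\lambda\tau$. Hence, if $\lambda\tau<1$, the measure $Q=rP/P(r)$ satisfies
$$\frac a{1+\lambda\tau}\le\frac QP\le\frac b{1-\lambda\tau},\qquad v\le\frac{\lambda\tau}{1-\lambda\tau}.$$
The claim applies when $\tau$ is small enough. $\square$

**Proof of Proposition 1.** If $Q\in B(P)$ and $P(A\mid C)=p$, then $Q(A\cap C)/Q(C\setminus A)\ge\kappa p/(1-p)$. Thus $Q(A\mid C)\ge h_\kappa(p)$.

Conversely, take $\lambda,a,b,\tau$ as in Lemma 9. On three points, let $P=(\tau p,\tau(1-p),1-\tau)$ and $r=(a,b,1)$. The measure $Q=rP/P(r)$ belongs to $B(P)$ and satisfies $Q(\{1\}\mid\{1,2\})=h_{1/\lambda}(p)$. Let $\lambda\uparrow1/\kappa$. $\square$

**Proof of Proposition 2.** Let $Q\in B(P)$, $Z=Q/P$ and $X_Q=x$. For every $x'$ we have $\kappa Z(x)\le Z(x')$, and so
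$$\kappa\frac{\xi_x}{P(x)}=\kappa Z(x)\frac{\xi_x}{Q(x)}\le Z(x')\frac{\xi_{x'}}{Q(x')}=\frac{\xi_{x'}}{P(x')}.$$
Hence $x\in\Gamma_P^\kappa$. If $\kappa=0$, then $\Gamma_P^\kappa=\mathcal X$ and we are done.

Let $\kappa>0$. Take a Poisson process of rate one whose points carry independent marks with distribution $P$. The first arrival times of the marks are jointly distributed as $(\xi_x/P(x))_x$. So $\Gamma^\kappa_P$ is distributed as the set of marks that appear by time $\sigma/\kappa$, where $\sigma$ is the first arrival time.

Let $N$ be the number of arrivals by that time. It is independent of the marks, and given $\sigma$, the variable $N-1$ is Poisson with mean $\sigma(1/\kappa-1)$. Therefore
$$\mathbb E\,t^N=\frac t{1+(1-t)(1/\kappa-1)}=h_\kappa(t).$$
This identifies the distribution of $N$, and $t=P(A)$ gives the belief function. $\square$

The upper bounds rest on the next lemma. Informally, suppose that a rule names a point after seeing a random set with some coordinates hidden. If its possible answers are few, then they all lie in the set with probability not much greater than that of a blind guess.

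**Lemma 10.** *Let $\phi(A,S)\in[n]\cup\{*\}$ be defined for all $A,S\subseteq[n]$, and assume that*
$$\phi(A,S)=\phi(A',S)\quad\text{whenever } A\setminus S=A'\setminus S.\tag{2}$$
*Put $G(A)=\{\phi(A,S)\mid S\subseteq[n]\}\setminus\{*\}$. Call $A$ $(k,L)$-good if:*

*(i) $G(A)\subseteq A$ and $|G(A)|\le k$;*

*(ii) every $T\subseteq[n]$ with $|T|\le L$ is contained in some $S$ with $\phi(A,S)\ne *$.*

*Let $\mathbf A$ be a random subset of $[n]$ that contains the points independently, each with probability at most $q<1$. Then, for all positive integers $k$ and $M$:*

*(a) $\mathbf A$ is $(k,k(M+1))$-good with probability at most $q+2k/M$;*

*(b) $\mathbf A$ is $(k,2k)$-good with probability at most $kq/(1-q)$.*

*Proof.* For $j\ge0$, let $G_j(A)$ be the set of $i\in[n]$ such that every $T$ with $|T|\le j$ is contained in some $S$ with $\phi(A,S)=i$. Then $G(A)=G_0(A)\supseteq G_1(A)\supseteq\cdots$. We record three facts.

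First, if $A$ and $A'$ differ only at one point $x$, then
$$G_{j+1}(A)\subseteq G_j(A').\tag{3}$$
Indeed, let $i\in G_{j+1}(A)$ and $|T|\le j$. Some $S\supseteq T\cup\{x\}$ has $\phi(A,S)=i$, and then $\phi(A',S)=i$ by (2).

Second, if $A$ is $(k,kj)$-good, then $G_j(A)\ne\emptyset$. Otherwise, each $i\in G(A)$ has a set $T_i$ with $|T_i|\le j$ such that $\phi(A,S)\ne i$ for all $S\supseteq T_i$. The union $T$ of these sets has at most $kj$ points, and $\phi(A,S)=*$ for all $S\supseteq T$. This contradicts (ii).

Third, independence gives
$$\Pr(\mathbf A=A)\le\frac q{1-q}\Pr(\mathbf A=A\setminus\{i\})\qquad\text{for } i\in A.\tag{4}$$

(a) Let $A$ be $(k,k(M+1))$-good. The chain $G_0(A)\supseteq\dots\supseteq G_{M+1}(A)$ consists of non-empty sets and has fewer than $k$ strict inclusions. So $G_{j-1}(A)=G_{j+1}(A)$ for all but at most $2k$ values of $j\in[M]$.

By averaging, we can fix $j\in[M]$ such that the family $\mathcal F$ of good sets with $G_{j-1}(A)=G_{j+1}(A)$ satisfies
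$$\Pr(\mathbf A\in\mathcal F)\ge\Pr(\mathbf A\text{ is good})-2k/M.$$
Put $\psi(A)=\min G_j(A)$ whenever this set is non-empty. For $A\in\mathcal F$ we have $\psi(A)\in A$; let $A'=A\setminus\{\psi(A)\}$. By (3),
$$G_{j+1}(A)\subseteq G_j(A')\subseteq G_{j-1}(A).$$
Hence $G_j(A')=G_j(A)$ and $\psi(A')=\psi(A)$.

The map $A\mapsto A'$ is therefore injective on $\mathcal F$, because $A=A'\cup\{\psi(A')\}$. Its values lie outside $\mathcal F$, because $\psi(A')\notin A'$. Summing (4) over $\mathcal F$ gives
$$\Pr(\mathbf A\in\mathcal F)\le\frac q{1-q}\Pr(\mathbf A\notin\mathcal F),$$
that is, $\Pr(\mathbf A\in\mathcal F)\le q$.

(b) Map each $(k,2k)$-good set $A$ to $A'=A\setminus\{\min G_2(A)\}$. By (3), $G_2(A)\subseteq G_1(A')\subseteq G_0(A)$. So the removed point belongs to $G_1(A')$, and $|G_1(A')|\le k$. Each $A'$ thus has at most $k$ preimages, and summing (4) gives the bound. $\square$

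We shall apply Lemma 10 to simulations through the following observation.

**Lemma 11.** *Let $\Gamma$ be a simulation on $[n]$ and $\mathcal C$ a finite set of centres. There are random variables $X_Q\in[n]$ such that $X_Q\in\Gamma_P$ almost surely whenever $P\in\mathcal C$ and $Q\in B(P)$.*

*Proof.* Let $X_Q$ be the least element of $\bigcap\{\Gamma_P\mid P\in\mathcal C,\ Q\in B(P)\}$, where an intersection over no centres is $[n]$. This set is almost surely non-empty by Definition 1. $\square$

Here $X_Q$ need not have distribution $Q$. Only finitely many measures occur in each argument below, so we discard all the exceptional null events at once.

**Proof of Theorem 3.** Proposition 2 gives $V_n(p)\ge h_\kappa(p)$. It also gives the lower bound in (b), because every $f\ge v_0$ satisfies
$$\mathbb E\min_{\Gamma_P}f\ge v_0+\sum_{l=1}^s(v_l-v_{l-1})\,Bel_P(\{f\ge v_l\}).\tag{5}$$
Equality holds in (5) when $f$ takes its values in $\{v_0,\dots,v_s\}$.

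For the upper bounds, fix $\lambda,a,b,\tau$ as in Lemma 9 and put $\beta=\tau/\lambda$. Fix also $t\in(0,1)$ and positive integers $m,k,M$, and put $L=k(M+1)$.

*Step 1: a random centre and a random event.* Let $y_1,\dots,y_n$ be independent, with
$$\Pr(y_i=j)=\pi_j=c\lambda^{-j}\quad(j=0,\dots,m).$$
The normalising constant satisfies $c\ge1-1/\lambda$. Let $P_y$ be the probability measure with weights proportional to $\lambda^{y_i}$. Let $U_1,\dots,U_n$ be independent uniform variables on $[0,1]$, independent of $y$, and put
$$\mathbf A=\{i\mid y_i\ge1,\ U_i\le t\}.$$
All these variables are taken independent of the seed. By the law of large numbers,
$$\frac1n\sum_i\lambda^{y_i}\to c(m+1)\qquad\text{and}\qquad P_y(\mathbf A)\to\frac{tm}{m+1}\tag{6}$$
in probability as $n\to\infty$.

Put $z_i=y_i$ if $i\in\mathbf A$, and $z_i=y_i+1$ otherwise. Then $1\le z_i\le m+1$. For each $j$ in this range,
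$$\Pr(z_i=j,\ i\in\mathbf A)\le t\pi_{j-1}/\lambda,\qquad\Pr(z_i=j,\ i\notin\mathbf A)\ge(1-t)\pi_{j-1}.$$
Hence, given $z$, the set $\mathbf A$ contains the points independently, each with probability at most $q:=h_{1/\lambda}(t)$.

*Step 2: distortions that hide coordinates.* For $z\in\{1,\dots,m+1\}^n$ and $A,S\subseteq[n]$, define three probability measures by their unnormalised weights:

- $R_z$ has weights $\lambda^{z_i}$.
- $P_{z,A}$ has weights $\lambda^{z_i}$ on $A$ and $\lambda^{z_i-1}$ outside $A$.
- $Q_{z,A,S}$ has weights $a\lambda^{z_i}$ on $S$, and the weights of $P_{z,A}$ outside $S$.

For the variables of Step 1, $P_{z,\mathbf A}=P_y$. The measure $Q_{z,A,S}$ depends on $A$ only through $A\setminus S$. Every weight at $i$ lies between $\lambda^{z_i-1}$ and $\lambda^{z_i}$, so
$$P_{z,A}\le\lambda R_z,\qquad Q_{z,A,S}\le\lambda R_z,\qquad R_z(i)\le\lambda^m/n.\tag{7}$$
To pass from $P_{z,A}$ to $Q_{z,A,S}$, we multiply the weights by $a$ on $S\cap A$ and by $a\lambda=b$ on $S\setminus A$. Lemma 9 and (7) therefore give
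$$R_z(S)\le\beta\ \Longrightarrow\ Q_{z,A,S}\in B(P_{z,A}).\tag{8}$$

*Step 3: the average belief.* Assume that $L\lambda^m/n\le\beta$. Let $\Gamma$ be any simulation on $[n]$, and apply Lemma 11 to the centres $P_{z,A}$. Fix the seed and $z$, and define
$$\phi(A,S)=\begin{cases}X_{Q_{z,A,S}}&\text{if } R_z(S)\le\beta,\\ *&\text{otherwise.}\end{cases}$$
Condition (2) holds, and $G(A)\subseteq\Gamma_{P_{z,A}}$ by (8). Condition (ii) of Lemma 10 holds with $S=T$, by (7).

Thus $\mathbf A$ is $(k,L)$-good whenever $\Gamma_{P_y}\subseteq\mathbf A$ and $|\Gamma_{P_y}|\le k$. By Lemma 10(a), this event has probability at most $q+2k/M$.

On the other hand, given the seed and $y$, the probability that $\Gamma_{P_y}\subseteq\mathbf A$ is at most $t^{|\Gamma_{P_y}|}$. So the case $|\Gamma_{P_y}|>k$ contributes at most $t^k$. We obtain
$$\mathbb E\,Bel_{P_y}(\mathbf A)=\Pr(\Gamma_{P_y}\subseteq\mathbf A)\le h_{1/\lambda}(t)+\frac{2k}M+t^k.\tag{9}$$

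*Step 4: conclusion.* For (a), take $t>p$, and $m$ so large that $tm/(m+1)>p$. For any simulation, the infimum in Definition 2 is at most
$$\mathbb E\,Bel_{P_y}(\mathbf A)+\Pr(P_y(\mathbf A)<p).$$
The last term does not depend on the simulation and tends to zero by (6). Hence $\limsup_nV_n(p)$ is bounded by the right-hand side of (9). Now let $M\to\infty$, $k\to\infty$, $t\downarrow p$ and $\lambda\uparrow1/\kappa$, in this order.

For (b), take $1>t_1>\dots>t_s$ with $t_l>p_l$, and $m$ such that $t_lm/(m+1)>p_l$ for all $l$. Use the same $y$ and $U$ to define nested events $\mathbf A_l$ with parameters $t_l$, and put
$$f=v_0+\sum_l(v_l-v_{l-1})I_{\mathbf A_l}.$$
By (6), the pair $(P_y,f)$ satisfies the constraints with probability tending to one. The infimum defining $W_n$ and the gamble $f$ both lie in $[v_0,v_s]$, so the remaining event contributes $o(1)$. Equality in (5), together with (9), gives
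$$\limsup_nW_n\le v_0+\sum_l(v_l-v_{l-1})\Big(h_{1/\lambda}(t_l)+\frac{2k}M+t_l^k\Big).$$
Taking the same limits completes the proof. $\square$

**Proof of Theorem 4.** The claims about the race follow from Proposition 2. It remains to show that no sampler does better in the limit.

(a) We keep the parameters and Steps 1 and 2 of the previous proof, and assume that $L\lambda^m/n\le\beta/2$. The difficulty is that $\mathbf A$ never contains a point with $y_i=0$, whereas $\Gamma_{P_y}$ may. We use the distributions of the $X_Q$ to discard such points.

Put $J_z=\{i\mid z_i=1\}$; this set contains every $i$ with $y_i=0$. Fix the seed and $z$. Let $\phi(A,S)=X_{Q_{z,A,S}}$ if $R_z(S)\le\beta$ and $X_{Q_{z,A,S}}\notin J_z$, and let $\phi(A,S)=*$ otherwise. Condition (2) holds, and $G(A)\subseteq\Gamma_{P_{z,A}}\setminus J_z$ by (8).

Let $\mathcal E$ be the event that $|\Gamma_{P_y}|\le k$ and that every $i\in\Gamma_{P_y}$ with $y_i\ge1$ belongs to $\mathbf A$. Conditioning on the seed and $y$ gives
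$$\Pr(\mathcal E)\ge\mathbb E\,t^{|\Gamma_{P_y}|}-t^k.$$
On $\mathcal E$, the set $\mathbf A$ satisfies condition (i) of Lemma 10. Let $\mathcal D$ be the event that it fails condition (ii). Lemma 10(a) yields
$$\mathbb E\,t^{|\Gamma_{P_y}|}\le h_{1/\lambda}(t)+\frac{2k}M+t^k+\Pr(\mathcal D).\tag{10}$$

To bound $\Pr(\mathcal D)$, let $\mathbf S$ contain each point with probability $\eta=\beta/4$, independently of everything else. Fix an outcome in $\mathcal D$ and a set $T$ that violates (ii). Then $\mathbf S\supseteq T$ with probability at least $\eta^L$. Independently of this, $R_z(\mathbf S\setminus T)\le\beta/2$ with probability at least $1/2$, by Markov's inequality.

When both events occur, $R_z(\mathbf S)\le\beta$ by (7), and yet $\phi(\mathbf A,\mathbf S)=*$. This forces $X_{Q_{z,\mathbf A,\mathbf S}}\in J_z$. The triple $(z,\mathbf A,\mathbf S)$ is independent of the seed, and $X_Q$ has distribution $Q$. Using (7), we get
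$$\frac{\eta^L}2\Pr(\mathcal D)\le\mathbb E\,Q_{z,\mathbf A,\mathbf S}(J_z)\le\lambda\,\mathbb E\,R_z(J_z)\le\lambda^2\,\mathbb E\,\frac n{\sum_i\lambda^{y_i}}.$$
By (6) and bounded convergence, the right-hand side tends to $\lambda^2/(c(m+1))$ as $n\to\infty$. This estimate does not depend on the sampler. Moreover $c\ge1-1/\lambda$, and $\eta$ and $L$ do not depend on $m$.

The left-hand side of (10) is at least $\inf_P\mathbb E\,t^{|\Gamma_P|}$. Letting $n$, $m$, $M$ and $k$ tend to infinity in this order, and then $\lambda\uparrow1/\kappa$, proves (a).

(b) We have $\Pr(|\Gamma_P|=1)\le t^{-1}\mathbb E\,t^{|\Gamma_P|}$. Apply (a), and note that $h_\kappa(t)/t\to\kappa$ as $t\downarrow0$.

(c) We have $\mathbb E|\Gamma_P|\ge(1-\mathbb E\,t^{|\Gamma_P|})/(1-t)$. Apply (a), and note that
$$\frac{1-h_\kappa(t)}{1-t}=\frac1{1-t+\kappa t}\to\frac1\kappa\qquad\text{as } t\uparrow1.\qquad\square$$

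**Lemma 12.** *Let $B$ satisfy (DP). For $p\in(0,1)$, let $I_p$ be the set of $u$ such that $(u,1-u)\in B((p,1-p))$, and let $g_B(p)=\inf I_p$. If $P(A)=p$, then $\underline P(A)=g_B(p)$, and*
$$uP(\cdot\mid A)+(1-u)P(\cdot\mid A^c)\in B(P)\qquad\text{for all } u\in I_p.\tag{11}$$
*Moreover, $g_B$ is non-decreasing.*

*Proof.* Merging $A$ and $A^c$ into two points shows that $Q(A)\in I_p$ for every $Q\in B(P)$. The kernel with rows $P(\cdot\mid A)$ and $P(\cdot\mid A^c)$ gives (11). Together these give $\underline P(A)=g_B(p)$.

For $p<p'$, the kernel with rows $(p/p',1-p/p')$ and $(0,1)$ shows that $g_B(p)\le(p/p')\,g_B(p')\le g_B(p')$. $\square$

**Proof of Theorem 5.** The implication (a)$\Rightarrow$(b) is immediate.

If (c) holds, then $\underline P(A)=h_\kappa(P(A))$. The images under the race satisfy $h_\kappa(P(A))\le Bel_P(A)\le\underline P(A)$ by Proposition 2, which proves (a).

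Assume (b). Lemma 12 gives $V_n(p)\ge g_B(p)-\epsilon_n$, and so $g_B(p)\le h_\kappa(p)$ by Theorem 3. The reverse inequality holds because $B$ is contained in its hull. Hence
$$g_B=h_\kappa\quad\text{on }(0,1).\tag{12}$$

If $\kappa>0$, closedness gives $h_\kappa(p)\in I_p$. By (11), $B(P)$ contains all the measures (1). Being convex, it contains the neighbourhood of $P$ in the hull, and therefore equals it.

If $\kappa=0$, applying (12) to the complements of singletons shows that the closure of $B(P)$ in the simplex contains every point mass. So the convex set $B(P)$ is dense in the simplex, and it contains the relative interior $\mathbb P^*(\mathcal X)$. $\square$

**Proof of Proposition 6.** Let $Q\in B_g(P)$, let $K$ be a kernel, and put $f=K(\cdot,A)$ for an event $A$. By Jensen's inequality,
$$QK(A)=\int_0^1Q(f>s)\,ds\ge\int_0^1g(P(f>s))\,ds\ge g(PK(A)).$$
This proves (DP). Since $g(s)\le s$, the set $I_p$ of Lemma 12 contains every positive $u\in[g(p),p]$. It contains no $u<g(p)$, so the lower probability is $g(P(A))$.

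The constraints for singletons and their complements, together with convexity, give $g'(0)\le Q/P\le g'(1)$. Hence $\kappa\ge g'(0)/g'(1)$.

Conversely, take $g'(0)<a<1<b<g'(1)$, and put
$$P=(\epsilon,\epsilon,1-2\epsilon),\qquad Q=(a\epsilon,b\epsilon,1-(a+b)\epsilon).$$
For small $\epsilon>0$, every non-empty $A\subseteq\{1,2\}$ satisfies
$$g(P(A))\le aP(A)\le Q(A)\le bP(A)\le1-g(1-P(A)).$$
These inequalities give the constraints for $A$ and for $A^c$, so $Q\in B_g(P)$. Thus $\kappa\le a/b$. Let $a\downarrow g'(0)$ and $b\uparrow g'(1)$. $\square$

**Proof of Corollary 7.** By Proposition 6, $\kappa<1$, and $B_g$ satisfies the hypotheses of Theorem 5. If the equivalent conditions hold, then $g=h_\kappa$ by (12). If $\kappa>0$, then $g'(0)=\kappa$ and $g'(1)=1/\kappa$, and Proposition 6 gives $\kappa=\kappa^2$. This is impossible. Hence $\kappa=0$ and $B_g$ is vacuous. $\square$

**Proof of Theorem 8.** (a) If $Q\le(1+\delta)P$, then $Q$ belongs to the PMM and total variation neighbourhoods of $P$, and $H^2(Q,P)\le KL(Q\|P)\le\delta$. We call these four models the first group. If $P\le(1+\delta)Q$, then $Q$ belongs to the LV neighbourhood, and $KL(P\|Q)\le\delta$. These two models form the second group.

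Put
$$t=\frac{1+p}2,\quad\gamma=\frac4{1-p},\quad k=\Big\lceil\gamma+1+\frac{\log(n\delta)}{\log(1/t)}\Big\rceil,\quad\lambda=\frac{n\delta}{2k},\quad\theta=\frac\gamma\lambda.$$
For $n\delta\ge2$, the ratio $k/\log(n\delta)$ is bounded in terms of $p$. It therefore suffices to prove that
$$V_n(p)\le\frac{8\gamma k^2+2}{n\delta}.\tag{13}$$
If $\theta>1/2$, the right-hand side exceeds one. So assume that $\theta\le1/2$, which implies $\lambda>1$.

Independently of the seed and of the other points, place each point of $[n]$ in $\mathbf A$ with probability $\theta t$, in $\mathbf D$ with probability $\theta(1-t)$, and in neither with probability $1-\theta$.

For $A,D\subseteq[n]$, let $P_{D,A}$ have weights $w_i=\lambda$ on $A\cup D$ and $w_i=1$ elsewhere. Obtain $Q_{D,A,S}$ by resetting all the weights on $S$ to $1$ for the first group, and to $\lambda$ for the second. This measure depends on $A$ only through $A\setminus S$.

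The total weight is always at least $n$. If $|S|\le2k$, resetting changes it by at most $2k\lambda=n\delta$. In the first group no weight increases, so $Q_{D,A,S}\le(1+\delta)P_{D,A}$. In the second no weight decreases, so $P_{D,A}\le(1+\delta)Q_{D,A,S}$. In both cases $Q_{D,A,S}\in B(P_{D,A})$.

Given a simulation, apply Lemma 11 to the centres $P_{D,A}$. Fix the seed and $\mathbf D=D$. Put $\phi(A,S)=X_{Q_{D,A,S}}$ if $|S|\le2k$, and $\phi(A,S)=*$ otherwise. Then (2) holds, $G(A)\subseteq\Gamma_{P_{D,A}}$, and condition (ii) holds with $L=2k$. Given $\mathbf D$, the points belong to $\mathbf A$ independently, with odds at most $\theta t/(1-\theta)\le2\theta$.

Write $\mathbf P=P_{\mathbf D,\mathbf A}$. Lemma 10(b) gives
$$\Pr(\Gamma_{\mathbf P}\subseteq\mathbf A,\ |\Gamma_{\mathbf P}|\le k)\le2k\theta.$$
The centre $\mathbf P$ depends only on $\mathbf A\cup\mathbf D$. Given this union, its points belong to $\mathbf A$ independently with probability $t$. So random sets with more than $k$ points contribute at most $t^k\le1/(n\delta)$, and
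$$\mathbb E\,Bel_{\mathbf P}(\mathbf A)\le2k\theta+t^k\le\frac{4\gamma k^2+1}{n\delta}.\tag{14}$$

The independent variables $w_i(I_{\mathbf A}(i)-p)$ have mean at least $\gamma(t-p)-1=1$. Their second moment is at most $\theta\lambda^2+1\le(\gamma+1)\lambda$. Chebyshev's inequality gives
$$\Pr(\mathbf P(\mathbf A)<p)\le\frac{(\gamma+1)\lambda}n=\frac{(\gamma+1)\delta}{2k}\le\frac12.$$
Hence some realisation with $\mathbf P(\mathbf A)\ge p$ has belief at most twice the bound in (14). This proves (13).

(b), (c) We use an envelope estimate of the kind given in [1] for $k$-tuples. Suppose that $l\le Q\le u$ pointwise for all $Q\in B(P)$. If
$$\min_{x\in A}\xi_x/l(x)<\min_{x\notin A}\xi_x/u(x),$$
then the race selects a point of $A$ for every $Q\in B(P)$. Therefore
$$Bel_P(A)\ge\frac{l(A)}{l(A)+u(A^c)}\ge\frac{l(A)}{u(\mathcal X)}.$$
For the LV model, take $l(x)=(1-\delta)P(x)$ and $u(x)=l(x)+\delta$. This gives (c).

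All the models in the theorem satisfy $H^2(Q,P)\le2\delta$, because $H^2$ is at most twice the total variation distance and at most either Kullback-Leibler divergence. So we may take $\sqrt l=(\sqrt P-\sqrt{2\delta})^+$ and $\sqrt u=\sqrt P+\sqrt{2\delta}$ pointwise. Minkowski's inequality gives
$$\sqrt{l(A)}\ge\sqrt{P(A)}-\sqrt{2n\delta},\qquad\sqrt{u(\mathcal X)}\le1+\sqrt{2n\delta},$$
and (b) follows. $\square$
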